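# Optimal Learning of Quantum States from Single-Shot Measurements with Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Aaronson (2007) showed that $O(n)$ sample measurements suffice to predict most future measurements of an $n$-qubit state. For measurements with $k$ outcomes, each performed once, his bound is $\tilde O(nk^{12}/(\varepsilon^4\gamma^8))$. Here $\gamma$ is the accuracy and $\varepsilon$ is the fraction of measurements that may be mispredicted. He left a direct analysis of the $k$-outcome case as an open problem. We show that, with failure probability $\delta$, the sample complexity is
$$\Theta\left(\frac{n\,(k+\log(1/\varepsilon))}{\varepsilon\gamma^4}+\frac{\log(1/\delta)}{\varepsilon\gamma^2}\right).$$
The upper bound holds for all parameters. The lower bound holds for small $\varepsilon,\gamma$ once the dimension $2^n$ exceeds a fixed polynomial in $k/(\varepsilon\gamma)$. Our learner outputs a state and tolerates adversarial calibration error without amplifying it by $k$ or $1/\varepsilon$. As applications, we obtain an optimal mistake bound for online learning from single outcomes. We also determine the trade-off between measurement settings and shots per setting, up to a factor $\log(1/\varepsilon)$.

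## 1 Introduction

Reconstructing an $n$-qubit state takes exponentially many copies, but predicting its behavior can be much cheaper. Aaronson (2007) proved that if measurements are drawn from a fixed distribution, then a training set of size linear in $n$ determines the statistics of most future measurements. Aaronson et al. (2018) proved a counterpart for measurements chosen by an adversary.

The sharp forms of these theorems assume that the learner is told the outcome *probabilities* of each training measurement. An experiment supplies less. It consumes a copy of the state and returns one of $k$ possible outcomes, and the same measurement may never be performed again. The apparatus may also differ slightly from its description.

The sample complexity of this *measure-once* model has remained open. For $k=2$, Aaronson (2007, Theorem 1.3) gives the bound $\tilde O(n/(\varepsilon^4\gamma^8))$. His reduction from $k$ outcomes to two costs a further factor $k^{12}$, and he poses a direct analysis as an open problem (Objection 9). The regret bound of Aaronson et al. (2018, Remark 2) yields $O(n/(\varepsilon^2\gamma^4))$ for $k=2$, and the same argument with the Brier score yields $O(nk^2/(\varepsilon^2\gamma^4))$. That paper also asks for the tight generalization of its results to many outcomes. The lower bounds known to us are $\Omega(n/(\varepsilon\gamma^4))$ and, separately, a term linear in $k$ (Simon, 1993; Aaronson, 2007; Gong and Aaronson, 2023).

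### 1.1 Contributions

We measure error by the total variation distance between the predicted and true outcome distributions. In the measure-once model we prove two results.

1. Every learner needs $\Omega\big(n(k+\log(1/\varepsilon))/(\varepsilon\gamma^4)+\log(1/\delta)/(\varepsilon\gamma^2)\big)$ copies. Thus $n$ and $k$ multiply, and a factor $\log(1/\varepsilon)$ is necessary even for two outcomes.

2. A new algorithm, *filtered selection and mutation* (FSM), matches this bound up to a universal constant. If an adversary perturbs every outcome distribution by at most $\eta$, the same number of samples gives accuracy $2\eta+\gamma$.

The method has two further applications.

1. For $T$ adaptively chosen measurements, FSM makes $O\big(n\gamma^{-4}(k+\log(1+T\gamma^4/n))\big)$ mistakes. This is optimal for horizons up to exponential in $n$. The earlier bound for single outcomes was $O(\sqrt{nT}/\gamma^2)$, for $k=2$.

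2. If each measurement is performed $r$ times, the number of settings required is $\frac{n}{\varepsilon\gamma^2}\big(1+\frac{k}{r\gamma^2}\big)$ up to a factor $O(\log(1/\varepsilon))$, for every $r$. For $r\le 25/\gamma^2$ our bounds match up to constants.

All results are information-theoretic. We make no claim of computational efficiency.

## 2 Learning from single-shot measurements

A *state* is a $2^n\times2^n$ positive semidefinite matrix of unit trace. A *measurement* with $k\ge2$ outcomes is a tuple $M=(M(1),\dots,M(k))$ of positive semidefinite matrices summing to $I$. Write
$$p_\sigma^M(y):=\operatorname{Tr}(M(y)\sigma),\qquad d_M(\sigma,\omega):=\mathrm{TV}(p^M_\sigma,p^M_\omega)=\tfrac12\|p^M_\sigma-p^M_\omega\|_1 .$$
We omit $M$ when it is clear from context. Logarithms are natural unless a base is shown, and $z_+:=\max\{z,0\}$.

There is an unknown state $\rho$. In round $t$ the learner sees the description of a measurement $M_t$ and a single outcome $y_t\in[k]$.

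**Assumption 2.1 (Calibration).** Given the past and $M_t$, the law $\pi_t$ of $y_t$ satisfies $\mathrm{TV}(\pi_t,p_\rho^{M_t})\le\eta$, where $\eta\ge0$ is known.

Aaronson's measure-once model has $\eta=0$. A positive $\eta$ covers errors in state preparation and in the apparatus, and these errors may depend on the history.

**Assumption 2.2 (Random measurements).** Each $M_t$ is drawn independently of the past from an unknown distribution $\mathcal D$.

An *$(\varepsilon,\gamma,\delta)$-learner* with $m$ samples outputs a rule $M\mapsto\hat p^M$ such that, for all $\rho$ and $\mathcal D$, with probability at least $1-\delta$,
$$\mathbb P_{M\sim\mathcal D}\big[\mathrm{TV}(\hat p^M,p_\rho^M)>\gamma\big]\le\varepsilon .$$
It is *proper* if $\hat p^M=p^M_{\hat\sigma}$ for a state $\hat\sigma$. In the *$r$-shot* variant, each $M_t$ comes with $r$ independent outcomes. Throughout, $\varepsilon\le1/2$, $\gamma\le 1$ and $\delta\le1/4$.

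### 2.1 A lower bound for all learners

We first show what any method must pay, even with perfect calibration.

**Proposition 2.1 (Lower bound).** There are universal constants $c,C>0$ with the following property. Let $\eta=0$, $\varepsilon,\gamma\le c$ and $n\ge C\log(k/(\varepsilon\gamma))$. For every $r\ge1$, every $r$-shot $(\varepsilon,\gamma,\delta)$-learner has
$$mr\ge c\left(\frac{n(k+\log(1/\varepsilon))}{\varepsilon\gamma^4}+\frac{\log(1/\delta)}{\varepsilon\gamma^2}\right)\qquad\text{and}\qquad m\ge\frac{cn}{\varepsilon\gamma^2}.$$
This holds for randomized, improper learners that know $\mathcal D$.

The proof is in Appendix A. It shows that $n$ qubits can store $\Theta(n/\gamma^2)$ unrelated distributions on $[k]$, each at distance $\Theta(\gamma)$ from uniform. Learning each one takes $\Omega(k/\gamma^2)$ outcomes. The distributions can also be hidden among many measurements whose outcomes are exactly uniform, and locating them produces the factor $\log(1/\varepsilon)$.

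### 2.2 Main result: Filtered selection and mutation

If outcome probabilities were observed, the learner could correct its hypothesis whenever the error exceeded $\gamma$. After $O(n/\gamma^2)$ matrix multiplicative weights steps, no more corrections would be needed (Aaronson et al., 2018; Gong and Aaronson, 2023). A single outcome reveals neither whether a correction is needed nor its direction.

We therefore maintain a distribution over states. In each round, a small part of its mass tries every possible correction. The remaining mass is reweighted by pairwise tests.

The best states in this population are accurate only to about $\gamma$. Tests among such states could drain weight from them in every round. To prevent this, we test a pair only when its predictions differ by more than a threshold. This is the disagreement filter that Amortila et al. (2024) use for batch regression over a finite class.

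Fix a resolution $a\in(0,1/2]$ and a measurement $M$. For states $\sigma,\omega$, let $\chi(y):=\operatorname{sign}(p_\sigma(y)-p_\omega(y))$, with $\operatorname{sign}(0)=0$. Define the *test* and the *filter*
$$\psi_{\sigma,\omega}(y):=\frac12\Big(\chi(y)-\Big\langle\chi,\frac{p_\sigma+p_\omega}2\Big\rangle\Big),\qquad W_{\sigma,\omega}:=\big(d(\sigma,\omega)-2\eta-2a\big)_+ .$$
For a full-rank state $\sigma$ and $h\in[-1,1]^k$, define the *mutation*
$$\sigma^h:=\frac{\exp\big(\log\sigma+\sum_yh(y)M(y)\big)}{\operatorname{Tr}\exp\big(\log\sigma+\sum_yh(y)M(y)\big)} .$$

**Algorithm (FSM).** Let $w_1$ be the point mass at $I/2^n$. Set $\lambda:=1/32$ and $\kappa_t:=a^2/(1+ta^4/n)$. In round $t$:

1. Announce $\bar\sigma_t:=\mathbb E_{\sigma\sim w_t}[\sigma]$, then observe $M_t$ and $y_t$.
2. Using $M=M_t$, compute $X_t(\sigma):=\mathbb E_{\omega\sim w_t}[W_{\sigma,\omega}\psi_{\sigma,\omega}(y_t)]$.
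3. Let $w_t'$ be the law of $\sigma^h$ for independent $\sigma\sim w_t$ and $h\sim\mathrm{Unif}(\{-a,a\}^k)$. Set
$$w_{t+1}(\sigma):=(1-\kappa_t)\,w_t(\sigma)\big(1+\lambda X_t(\sigma)\big)+\kappa_t\,w'_t(\sigma).\tag{1}$$

We have $|X_t|\le1$. Since $W$ is symmetric and $\psi$ is antisymmetric, also $\mathbb E_{w_t}X_t=0$. Hence each $w_t$ is a finitely supported probability distribution on full-rank states. The algorithm is deterministic.

**Theorem 2.1 (Main result for FSM).** Suppose Assumption 2.1 holds. The measurements may be chosen adaptively. For $T\ge1$, define
$$\Lambda:=\log(1+Ta^4/n),\qquad \ell_t:=\big(d_{M_t}(\bar\sigma_t,\rho)-2\eta-3a\big)_+^2 .$$
Then
$$\mathbb E\exp\Big(\frac1{512}\sum_{t=1}^T\ell_t\Big)\le\exp\Big(\frac{4n(k+\Lambda)}{a^2}\Big).\tag{2}$$
In particular, with probability at least $1-\delta$,
$$\sum_{t=1}^T\ell_t\le512\Big(\frac{4n(k+\Lambda)}{a^2}+\log\frac1\delta\Big).\tag{3}$$

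Averaging the announced states gives the sample complexity bound.

**Corollary 2.1 (Measure-once learning).** Under Assumptions 2.1 and 2.2, run FSM with $a=\gamma/4$ and output $\hat\sigma:=\frac1m\sum_{t\le m}\bar\sigma_t$. This is a proper $(\varepsilon,2\eta+\gamma,\delta)$-learner with
$$m=O\left(\frac{n(k+\log(1/\varepsilon))}{\varepsilon\gamma^4}+\frac{\log(1/\delta)}{\varepsilon\gamma^2}\right).$$

**Optimality.** In the range of Proposition 2.1, the corollary is tight in $n,k,\varepsilon,\gamma$ and $\delta$ simultaneously. The proposition bounds the total number of copies $mr$. Repeating each sampled measurement a fixed number of times therefore saves at most a constant factor in copies.

**Calibration error.** Accuracy below $\eta$ is impossible in general, since two states whose predictions are $2\eta$ apart can generate identical data. Our guarantee is within a factor two of this limit, whatever the values of $k$ and $\varepsilon$.

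**Computation.** The support of $w_t$ can grow by a factor $2^k+1$ per round. The earlier algorithms use more samples, but run in time polynomial in $2^n$ and the sample size.

## 3 Proof of Theorem 2.1

The proof has three steps. Selection helps states that are accurate on the current measurement. Mutation helps those that are not. A single potential function combines the two effects.

Fix a round, and condition on the past and on $M_t$. Write $\mathbb E_y$ for the expectation over the outcome, and let
$$u(\sigma):=d(\sigma,\rho),\qquad b(\sigma):=(u(\sigma)-a)_+ .$$

**Step 1: Selection.** The first lemma is a total variation counterpart of the non-negativity lemma of Amortila et al. (2024). It has an extra term because $\sigma$ need not be accurate.

**Lemma 3.1 (Selection).** For all states $\sigma,\omega$,
$$\mathbb E_y\psi_{\sigma,\omega}(y)\ge\tfrac12d(\sigma,\omega)-\eta-u(\sigma),\qquad \mathbb E_y[W_{\sigma,\omega}\psi_{\sigma,\omega}(y)]\ge\tfrac14W_{\sigma,\omega}^2-b(\sigma)^2 .$$

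*Proof.* Under $p_\sigma$, the mean of $\psi_{\sigma,\omega}$ is $\frac14\langle\chi,p_\sigma-p_\omega\rangle=\frac12d(\sigma,\omega)$. The values of $\psi_{\sigma,\omega}$ lie in an interval of length one, and $\mathrm{TV}(\pi_t,p_\sigma)\le\eta+u(\sigma)$. This proves the first claim.

The second claim is trivial if $W=0$. If $W>0$, the first bound equals $W/2+a-u(\sigma)\ge W/2-b(\sigma)$. Multiply by $W$ and use $Wb\le W^2/4+b^2$. ∎

**Step 2: Mutation.** Let $D(\rho\|\sigma):=\operatorname{Tr}\rho(\log\rho-\log\sigma)\ge0$ be the relative entropy. The progress made by a mutation is
$$\Gamma(\sigma,h):=D(\rho\|\sigma)-D(\rho\|\sigma^h).$$

**Lemma 3.2 (Mutation).** For every $h\in[-1,1]^k$,
$$\Gamma(\sigma,h)\ge\sum_y\Big((p_\rho(y)-p_\sigma(y))h(y)-p_\sigma(y)h(y)^2\Big).\tag{4}$$
Moreover, let $\Lambda\ge0$ and $\beta=2(k+\Lambda)/a^2$. If $x:=u(\sigma)/a>1$, then
$$\mathbb E_{h\sim\mathrm{Unif}(\{-a,a\}^k)}\,e^{\beta\Gamma(\sigma,h)}\ge e^{\Lambda+x}.\tag{5}$$

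*Proof.* Inequality (4) is the usual matrix multiplicative weights calculation (Tsuda et al., 2005). Let $H=\sum_yh(y)M(y)$, so that $\|H\|\le1$ and
$$\Gamma(\sigma,h)=\operatorname{Tr}(\rho H)-\log\operatorname{Tr}e^{\log\sigma+H}.$$
The Golden–Thompson inequality states that $\operatorname{Tr}e^{P+Q}\le\operatorname{Tr}(e^Pe^Q)$ for Hermitian $P,Q$. Together with $e^H\preceq I+H+H^2$, it gives
$$\log\operatorname{Tr}e^{\log\sigma+H}\le\operatorname{Tr}(\sigma H)+\operatorname{Tr}(\sigma H^2).$$
Finally,
$$\sum_yh(y)^2M(y)-H^2=\sum_y(H-h(y)I)\,M(y)\,(H-h(y)I)\succeq0,$$
which proves (4).

With probability at least $2^{-k}$, the signs of $h$ agree with those of $p_\rho-p_\sigma$. In that case (4) gives $\Gamma\ge2au(\sigma)-a^2\ge a^2x$. The expectation in (5) is therefore at least $2^{-k}e^{2(k+\Lambda)x}\ge e^{\Lambda+x}$. ∎

**Step 3: The potential.** Take $\Lambda$ as in the theorem and $\beta=2(k+\Lambda)/a^2$. Define
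$$Z_t:=\sum_\sigma w_t(\sigma)e^{-\beta D(\rho\|\sigma)},\qquad v_t(\sigma):=\frac{w_t(\sigma)e^{-\beta D(\rho\|\sigma)}}{Z_t}.$$
Then $0<Z_t\le1$. Also $Z_1\ge2^{-\beta n}$, because $D(\rho\|I/2^n)\le n\log2$. By (1),
$$\frac{Z_{t+1}}{Z_t}=\mathbb E_{\sigma\sim v_t}\big[(1-\kappa_t)(1+\lambda X_t(\sigma))+G(\sigma)\big],\qquad G(\sigma):=\kappa_t\,\mathbb E_he^{\beta\Gamma(\sigma,h)}.\tag{6}$$
For $t\le T$ we have $\kappa_t\ge a^2e^{-\Lambda}$. If $u(\sigma)>a$, then (5) gives $G(\sigma)\ge a^2e^x\ge a^2x^2=u(\sigma)^2$. Hence $G(\sigma)\ge b(\sigma)^2$ for every $\sigma$.

Let $\sigma\sim v_t$ and $\omega\sim w_t$ be independent, and set
$$A:=\mathbb E\,W_{\sigma,\omega}^2,\qquad B:=\mathbb E\,b(\sigma)^2\le1,\qquad V:=\frac A4+B,\qquad Y:=\lambda\big(\mathbb E_{v_t}X_t+2B\big).$$
Of these four quantities, only $Y$ depends on $y_t$. Since $2\lambda\le1$, (6) implies $Z_{t+1}/Z_t\ge(1-\kappa_t)(1+Y)$.

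Lemma 3.1 gives $\mathbb E_yY\ge\lambda V$. Jensen's inequality gives $(\mathbb E_{v_t}X_t)^2\le A$, so $Y^2\le\lambda^2(2A+8B^2)\le8\lambda^2V$. Since $Y\ge-1/2$, we have $(1+Y)^{-1}\le1-Y+2Y^2$. Therefore
$$\mathbb E_y\Big[(1-\kappa_t)\frac{Z_t}{Z_{t+1}}\Big]\le1-\lambda V+16\lambda^2V=1-\frac V{64}.\tag{7}$$

We next relate $V$ to the loss. For all $\sigma,\omega$,
$$u(\omega)\le d(\sigma,\omega)+u(\sigma)\le2\eta+3a+W_{\sigma,\omega}+b(\sigma).$$
The function $\omega\mapsto(u(\omega)-2\eta-3a)_+^2$ is convex, so $\ell_t\le2A+2B\le8V$. The right side of (7) is thus at most $e^{-\ell_t/512}$.

The loss $\ell_t$ is determined before $y_t$ is drawn. Iterating conditional expectations gives
$$\mathbb E\Big[\exp\Big(\frac1{512}\sum_{t\le T}\ell_t\Big)\,\frac{Z_1}{Z_{T+1}}\prod_{t\le T}(1-\kappa_t)\Big]\le1 .$$
We have $Z_{T+1}\le1$ and $1-\kappa_t\ge e^{-2\kappa_t}$. Comparison with an integral gives $\sum_{t\le T}\kappa_t\le n\Lambda/a^2$. So the logarithm of the left side of (2) is at most
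$$\beta n\log2+\frac{2n\Lambda}{a^2}\le\frac{4n(k+\Lambda)}{a^2}.$$
This proves (2), and Markov's inequality gives (3). ∎

## 4 Applications to online learning and repeated measurements

This section treats adversarial measurements and multiple shots per measurement. The proofs are in Appendix B.

### 4.1 Online learning from single outcomes

**Setup and notation.** In each round the learner announces a state. An adversary then chooses $M_t$, and the learner observes one outcome satisfying Assumption 2.1. The round is a *mistake* if the predicted distribution is more than $2\eta+\gamma$ from $p_\rho^{M_t}$ in total variation. The learner is not told when it makes a mistake. Define
$$K_T:=\frac n{\gamma^4}\Big(k+\log\Big(1+\frac{T\gamma^4}n\Big)\Big).$$

**Algorithm and guarantee.** We run FSM with $a=\gamma/4$. It does not need to know $T$.

**Theorem 4.1 (Optimal mistake bound).** In $T$ rounds, FSM makes $O(K_T)$ mistakes in expectation, and $O(K_T+\log(1/\delta)/\gamma^2)$ mistakes with probability at least $1-\delta$.

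Conversely, let $\eta=0$, $\gamma\le c$ and $n\ge C\log(kT/\gamma)$, for universal constants $c,C$. Then every learner makes $\Omega(\min\{T,K_T\})$ mistakes in expectation on some instance. This holds even if it may predict an arbitrary distribution after seeing $M_t$.

When the feedback is an accurate estimate of the outcome distribution, $O(n/\gamma^2)$ mistakes suffice for every $k$ and $T$ (Gong and Aaronson, 2023). Theorem 4.1 gives the cost of replacing that estimate by a single outcome.

### 4.2 Repeated measurements

**Setup and notation.** Changing a measurement setting can cost more than repeating it. We therefore ask how many settings $m$ are needed in the $r$-shot model. We take $\eta=0$ and $\delta=1/4$.

**Algorithm and guarantee.** We make two changes to FSM. The pairwise test accumulates evidence across the shots and stops once the evidence is large. For large $r$, the direction of a mutation is computed from the observed frequencies. These frequencies are useful even when $r\ll k$, where they cannot estimate the distribution.

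**Theorem 4.2 (Settings versus shots).** For every $r\ge1$ there is a randomized proper $r$-shot $(\varepsilon,\gamma,1/4)$-learner with
$$m=\begin{cases}O\left(\dfrac{n(k+\log(1/\varepsilon))}{\varepsilon\gamma^4r}\right)&\text{if }r\le25/\gamma^2,\\[3mm] O\left(\dfrac{n\log(1/\varepsilon)}{\varepsilon\gamma^2}\Big(1+\dfrac k{r\gamma^2}\Big)\right)&\text{if }r>25/\gamma^2.\end{cases}$$

In the range of Proposition 2.1, the first bound is optimal and the second is optimal up to $O(\log(1/\varepsilon))$. Up to this factor, shots and settings are interchangeable until $r$ reaches $k/\gamma^2$, and further shots do not help.

## 5 Related work

**Learning quantum states.** Anshu and Arunachalam (2023) survey the area. The closest work on many outcomes is Gong and Aaronson (2023). Their mistake bound yields a learner using $\tilde O(nk/(\varepsilon\gamma^4))$ copies, provided that each measurement can be repeated at least about $k/\gamma^2$ times. We remove that requirement and prove the matching lower bound. Their main subject is shadow tomography, where the learner chooses how to measure its copies. The learner also chooses its measurements in the $k$-outcome tomography of Acharya et al. (2025). In our model it has no such control.

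**Probabilistic concepts and noisy online learning.** For $k=2$, our criterion is the "good model of probability" of Kearns and Schapire (1994). Simon (1993) proves lower bounds for it in terms of shattering. Ben-David et al. (2009) handle noisy binary labels using experts that guess when a noiseless learner would update. Our mutation step has the same role, and its mixing resembles fixed share (Herbster and Warmuth, 1998). The potential $Z_t$ sums over all sequences of guesses at once. Wu et al. (2023) use pairwise tests for online classification with finite classes whose labels induce separated observation laws. Quantum states have no such separation.

**Pairwise comparisons.** The test $\psi$ is a centered Scheffé test (Devroye and Lugosi, 2001). Szita and Szepesvári (2011) compare misspecified hypotheses where they disagree substantially. Amortila et al. (2024) show that this filtering gives comparisons with nonnegative mean and self-bounded variance. Steps 1 and 3 use versions of both properties. The selection step is the replicator dynamic of an antisymmetric game (Akin and Losert, 1984).

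## 6 Discussion

We have determined the sample complexity of learning high-dimensional quantum states from single outcomes of $k$-outcome measurements. We have also determined the corresponding online mistake bound.

Several questions remain. The most important is whether the optimal rate can be achieved in time polynomial in $2^n$ and the sample size. Our lower bounds do not cover small dimensions, such as measurements with $k=2^n$ outcomes. A factor $\log(1/\varepsilon)$ separates our bounds for $r>25/\gamma^2$. Finally, we do not know the best coefficient of $\eta$, which lies between one and two.

## A Proofs for Section 2

### A.1 An exact encoding of distributions

The next lemma is a version of random access coding (Ambainis et al., 2002) for distributions. We need the encoding to be exact, because approximation errors on the many uninformative measurements could reveal the state.

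**Lemma A.1 (Encoding).** Let $k$ be a power of two, and suppose $J+4\lceil\log_2\max\{N,k\}\rceil\le n$. There are $k$-outcome measurements $M^{j,i}$, for $j\in[J]$ and $i\in[N]$, with the following property. Let $\theta_{j,i}:[k]\to[-1/8,1/8]$ satisfy
$$\sum_y\theta_{j,i}(y)=0\ \text{ for all }j,i,\qquad\sum_{i=1}^N\frac1k\sum_y\theta_{j,i}(y)^2\le\frac1{64}\ \text{ for all }j.$$
Then some state $\rho$ has $p_\rho^{M^{j,i}}(y)=(1+\theta_{j,i}(y))/k$ for all $j,i,y$.

*Proof.* Let $\zeta$ be a uniformly random polynomial of degree at most three over the field of size $2^{\lceil\log_2\max\{N,k\}\rceil}$. Evaluate it at $N$ distinct points and keep $\log_2k$ bits of each value. This gives four-wise independent uniform variables $Y_1,\dots,Y_N\in[k]$.

For a real function $F$ of $\zeta$, define
$$(PF)_i(y):=\mathbb E[F\mid Y_i=y]-\mathbb EF .$$
For a family $\theta=(\theta_i)_{i\le N}$ of mean-zero functions, let
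$$\|\theta\|_2^2:=\sum_i\mathbb E\,\theta_i(Y_i)^2,\qquad\|\theta\|:=\max\{\|\theta\|_2,\|\theta\|_\infty\}.$$
We claim that $\theta=PF$ for some $F$ with $|F|\le4\|\theta\|$. We use the truncation and iteration argument for the dual Khintchine inequality (see Haagerup and Musat, 2007).

Assume $\theta\ne0$ and let $S=\sum_i\theta_i(Y_i)$. Four-wise independence gives
$$PS=\theta,\qquad\mathbb E[S^2\mid Y_i]\le2\|\theta\|^2,\qquad\mathbb ES^4\le4\|\theta\|^4 .$$
Let $\tilde S$ be $S$ clipped to $[-2\|\theta\|,2\|\theta\|]$, and let $R=S-\tilde S$. Then $|R|\le S^2/(8\|\theta\|)$. Hence $\mathbb E[|R|\mid Y_i]\le\|\theta\|/4$, and so $\|PR\|_\infty\le\|\theta\|/2$.

Mean-zero functions of different $Y_i$ are orthogonal, so Bessel's inequality gives $\|PR\|_2\le(\mathbb ER^2)^{1/2}\le\|\theta\|/4$. Thus $\theta=P\tilde S+PR$, with $|\tilde S|\le2\|\theta\|$ and $\|PR\|\le\|\theta\|/2$. Repeating the argument on $PR$ and summing the geometric series proves the claim.

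Now use the qubits to store $\zeta$ and bits $z_1,\dots,z_J$ in the computational basis, and ignore any spare qubits. The measurement $M^{j,i}$ reads this basis. It outputs $Y_i(\zeta)$ if $z_j=1$, and a fresh uniform outcome otherwise.

For each $j$, the claim provides $F_j$ with $|F_j|\le1/2$ and $PF_j=(\theta_{j,i})_i$. Let $\rho$ be the diagonal state in which $\zeta$ is uniform and, given $\zeta$, the $z_j$ are independent with means $1/2+F_j(\zeta)$. Then $M^{j,i}$ returns $y$ with probability
$$\frac1k+\mathbb E\Big[\Big(\frac12+F_j\Big)\Big(\mathbf 1\{Y_i=y\}-\frac1k\Big)\Big]=\frac{1+\theta_{j,i}(y)}k .\qquad∎$$

### A.2 Proof of Proposition 2.1

Padding a measurement with zero matrices adds outcomes. We may therefore round $k$ down to a power of two, and we may use two-outcome measurements for any $k$. Assume $\gamma\le1/256$ and $\varepsilon\le1/16$, and set
$$\Delta:=32\gamma,\qquad J:=\lfloor n/2\rfloor,\qquad L_0:=\Big\lfloor\frac1{64\Delta^2}\Big\rfloor,\qquad L:=JL_0=\Theta(n/\gamma^2).$$
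We apply Lemma A.1 with $N\le L_0/\varepsilon$, which the condition on $n$ permits. The *trivial* measurement is $(I,0,\dots,0)$. We use three constructions.

**The terms $nk/(\varepsilon\gamma^4)$ and $n/(\varepsilon\gamma^2)$.** Take $N=L_0$, and index the resulting measurements by $i\in[L]$. For independent uniform signs $\xi_{i,l}$ with $l\in[k/2]$, set
$$\theta_i(2l-1)=-\theta_i(2l)=\Delta\xi_{i,l}.$$
These functions satisfy the conditions of Lemma A.1. Let $\mathcal D$ give mass $16\varepsilon/L$ to each measurement, and the remaining mass to the trivial one.

Estimate $\xi_{i,l}$ by comparing the predicted probabilities of outcomes $2l-1$ and $2l$. Each wrong sign contributes at least $\Delta/k$ to the total variation error. On a measurement with error at most $\gamma$, the fraction of wrong signs is therefore at most $2\gamma/\Delta=1/16$. When the learner succeeds, at most $L/16$ measurements have larger error. The expected fraction of wrong signs is thus at most $\frac14+\frac1{16}+\frac1{16}=\frac38$.

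Let $\tau$ be the largest total variation distance between the data laws of two sign vectors that differ in one coordinate. Every sign is estimated wrongly with probability at least $(1-\tau)/2$, so $\tau\ge1/4$.

Two such laws can be coupled to agree unless the affected measurement is sampled. Hence $\tau\le16\varepsilon m/L$, which gives $m\ge L/(64\varepsilon)$.

One shot of the affected measurement contributes KL divergence $\frac{2\Delta}k\log\frac{1+\Delta}{1-\Delta}\le5\Delta^2/k$. Pinsker's inequality gives
$$\frac18\le2\tau^2\le mr\cdot\frac{16\varepsilon}L\cdot\frac{5\Delta^2}k .$$
Thus $mr=\Omega(nk/(\varepsilon\gamma^4))$.

**The term $n\log(1/\varepsilon)/(\varepsilon\gamma^4)$.** Use two outcomes. Let $Q=\lfloor1/(4\varepsilon)\rfloor\ge4$ and $N=L_0Q$. For each $j$, split the $N$ measurements into $L_0$ groups of size $Q$, giving $L$ groups in all.

Independently in each group, give one uniformly random member the bias $\theta=(\Delta,-\Delta)$. Give all other members $\theta=0$. Lemma A.1 again applies. Let $\mathcal D$ be uniform on the $LQ$ measurements.

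A successful learner mispredicts at most $\varepsilon LQ\le L/4$ measurements. Since $\Delta/2>2\gamma$, it identifies the biased member in at least three quarters of the groups. So in some group, the biased member is identified with probability at least $9/16$. By Fano's inequality, the mutual information between its index and the data is at least
$$\tfrac9{16}\log Q-\log2\ge\tfrac1{16}\log Q .$$

Conditioning on the indices of the other groups can only increase this information, since the indices are independent. The conditional information is at most the KL divergence to the law in which this group's outcomes are all uniform. That divergence is at most $mr\Delta^2/(LQ)$. Hence
$$mr\ge\frac{LQ\log Q}{16\Delta^2}=\Omega\Big(\frac{n\log(1/\varepsilon)}{\varepsilon\gamma^4}\Big).$$

**The confidence term.** Let $\mathcal D$ measure the first qubit in the computational basis with probability $2\varepsilon$, and be trivial otherwise. Consider two states for which the first outcome has probability $(1\pm\Delta)/2$. The learner distinguishes them with error at most $\delta$ under each.

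The KL divergence between the two data laws is at most $5mr\varepsilon\Delta^2$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore $mr\ge\log(1/(4\delta))/(5\varepsilon\Delta^2)$.

The largest of the three bounds on $mr$ is at least their average. The first bound absorbs the $\log4$, which proves the proposition. ∎

### A.3 Proof of Corollary 2.1

Let $R(\sigma):=\mathbb E_{M\sim\mathcal D}(d_M(\sigma,\rho)-2\eta-3a)_+^2$. Given the first $t-1$ rounds, $\ell_t\in[0,1]$ has mean $R(\bar\sigma_t)$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$\mathbb E\exp\sum_{t\le m}\Big(\tfrac12R(\bar\sigma_t)-\ell_t\Big)\le1 .$$
Apply Markov's inequality here and apply (3), each with failure probability $\delta/2$. By convexity of $R$, with probability at least $1-\delta$,
$$mR(\hat\sigma)\le2\sum_t\ell_t+2\log\frac2\delta\le\frac{4096\,n(k+\Lambda)}{a^2}+1026\log\frac2\delta .$$
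Put $x=ma^4/n$. Since $\gamma=4a$,
$$\mathbb P_M[d_M(\hat\sigma,\rho)>2\eta+\gamma]\le\frac{R(\hat\sigma)}{a^2}\le4096\,\frac{k+\log(1+x)}x+\frac{1026\log(2/\delta)}{ma^2}.$$
For every $\vartheta\in(0,1]$,
$$\log(1+x)\le\vartheta x+\log(1/\vartheta).\tag{8}$$
Take $\vartheta=2^{-14}\varepsilon$. The probability is then at most $\varepsilon$ once $x\ge C(k+\log(1/\varepsilon))/\varepsilon$ and $ma^2\ge C\log(1/\delta)/\varepsilon$, for a large enough constant $C$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Every mistake has $\ell_t>a^2$. The upper bounds follow from (3), and from (2) by Jensen's inequality.

For the lower bound, let $x=T\gamma^4/n$ and
$$\varepsilon:=c_1\min\Big\{1,\frac{k+\log(1+x)}x\Big\}.$$
Here $c_1<c/(1+c)$ is a positive constant, and $c$ is the constant of Proposition 2.1. Since $\varepsilon\ge c_1/T$, the dimension condition of that proposition holds.

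Suppose a learner makes at most $\varepsilon T/4$ mistakes in expectation on every instance. Run it on i.i.d. measurements and output its prediction rule from a uniformly random round. By Markov's inequality, this is an $(\varepsilon,\gamma,1/4)$-learner with $T$ samples. Proposition 2.1 gives $\varepsilon x\ge c(k+\log(1/\varepsilon))$.

Applying (8) with $\vartheta=\varepsilon$, we obtain
$$k+\log(1+x)\le(1+1/c)\,\varepsilon x\le(1+1/c)\,c_1\,(k+\log(1+x)),$$
a contradiction. So some instance forces more than $\varepsilon T/4=\Omega(\min\{T,K_T\})$ expected mistakes. ∎

### B.2 Mutations from observed frequencies

**Lemma B.1.** Let $\hat p$ be the empirical distribution of $r$ independent draws from $p_\rho$. Define
$$\alpha:=\min\Big\{\frac14,\frac{ra^2}{48k}\Big\},\qquad h_\sigma(y):=\min\Big\{1,\ \alpha\,\frac{\hat p(y)-p_\sigma(y)}{p_\sigma(y)+1/k}\Big\}\in[-1,1].$$
If $u(\sigma)>a$, then $\mathbb E\,\Gamma(\sigma,h_\sigma)\ge\alpha a^2/8$.

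*Proof.* Fix an outcome $y$. Write $p=p_\rho(y)$, $q=p_\sigma(y)$, $\nu=q+1/k$ and $z=\alpha(\hat p(y)-q)/\nu$. The term for $y$ in (4) is $F_p(h):=(p-q)h-qh^2$, evaluated at $h=\min\{1,z\}$.

Suppose first that $p\le q+2\nu$. Since $h=z-(z-1)_+$ and $(z-1)_+\le z^2/4$, we have $F_p(h)\ge(p-q)z-2\nu z^2$. Therefore
$$\mathbb EF_p(h)\ge\frac{\alpha(p-q)^2-2\alpha^2\big((p-q)^2+p/r\big)}\nu\ge\frac{\alpha(p-q)^2}{2\nu}-\frac{6\alpha^2}r,\tag{9}$$
where we used $\alpha\le1/4$ and $p\le3\nu$.

Suppose instead that $p>p':=q+2\nu$. Then $F_p(h)\ge\frac{p-q}{2\nu}F_{p'}(h)$. The function $F_{p'}$ is increasing on $(-\infty,1]$, and $h$ is nondecreasing in the count of $y$. Replacing the law $\mathrm{Bin}(r,p)$ of this count by $\mathrm{Bin}(r,p')$ can thus only decrease $\mathbb EF_{p'}(h)$. By (9), the resulting expectation is at least $2\alpha\nu-6\alpha^2/r$. This is nonnegative because $\nu\ge1/k$ and $\alpha\le r/(3k)$. Hence $\mathbb EF_p(h)\ge0$ in this case.

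Every outcome with $p<q$ falls in the first case. The differences $q-p$ over these outcomes sum to $u(\sigma)$, and the values $\nu$ over all outcomes sum to $2$. By Cauchy–Schwarz,
$$\mathbb E\,\Gamma(\sigma,h_\sigma)\ge\frac{\alpha u(\sigma)^2}4-\frac{6\alpha^2k}r\ge\frac{\alpha a^2}8 .\qquad∎$$

### B.3 Proof of Theorem 4.2

**The algorithm.** Set
$$a=\gamma/5,\qquad\varepsilon'=\varepsilon/1728,\qquad s=\min\{1,ra^2\},\qquad\kappa=\varepsilon's.$$
Let $y^1,\dots,y^r$ be the outcomes in the current round. If $d(\sigma,\omega)<4a$, set $\phi_{\sigma,\omega}=0$. Otherwise let $S_j=a\sum_{i\le j}\psi_{\sigma,\omega}(y^i)$. Let $N$ be the first $j$ with $|S_j|\ge1$, or $r$ if there is none, and set $\phi_{\sigma,\omega}=S_N$. This test is antisymmetric and satisfies $|\phi|\le2$.

Run update (1) with the constant rate $\kappa$, and with $\frac1{12}\mathbb E_{\omega\sim w_t}\phi_{\sigma,\omega}$ in place of $\lambda X_t(\sigma)$. The mutation, and the parameter $\beta$ used in the analysis, depend on $r$.

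- If $ra^2\le1$, use uniform $h\in\{-a,a\}^k$, and let $\beta=2(k+\log(1/\varepsilon'))/a^2$.
- If $ra^2>1$, use $h=h_\sigma$ from Lemma B.1, and let $\beta=8(1+\log(1/\varepsilon'))/(\alpha a^2)$.

After $m$ rounds, output $\omega\sim w_t$ for a uniformly random $t\in[m]$.

Define $Z_t$, $v_t$ and $G$ as in Section 3, with this mutation and this $\beta$. By (6) and concavity of the logarithm,
$$\log\frac{Z_{t+1}}{Z_t}\ge-2\kappa+\frac12\,\mathbb E_{\sigma\sim v_t,\,\omega\sim w_t}\Big[\log\Big(1+\frac{\phi_{\sigma,\omega}}6\Big)+\log\big(1+2G(\sigma)\big)\Big].\tag{10}$$
We fix a pair $(\sigma,\omega)$ and bound the expectation of the bracket over the $r$ outcomes.

**Moments of the test.** Suppose $d(\sigma,\omega)\ge4a$. By Lemma 3.1, $\mu:=\mathbb E\psi_{\sigma,\omega}\ge2a-u(\sigma)$. The event $\{j\le N\}$ is determined by the first $j-1$ outcomes, and on it $|S_{j-1}|<1$. Summing the increments of $S_j$ and of $S_j^2$ gives
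$$\mathbb E\phi=a\mu\,\mathbb EN,\qquad\mathbb E\phi^2\le(2a|\mu|+a^2)\,\mathbb EN.\tag{11}$$
We will also use $\log(1+\phi/6)\ge\phi/6-\phi^2/36$.

**Accurate states.** Suppose $u(\sigma)\le a$. If $d(\sigma,\omega)<4a$, the bracket is nonnegative.

Otherwise $\mu\ge a$, and (11) gives $\mathbb E\phi^2\le3\mathbb E\phi$. At least one of the events $\{|\phi|\ge1\}$ and $\{N=r\}$ has probability at least $1/2$. In the first case $\mathbb E\phi\ge1/6$, and in the second $\mathbb E\phi\ge ra^2/2$. The expected bracket is thus at least $\mathbb E\phi/12\ge s/72$.

**Inaccurate states.** Suppose $x=u(\sigma)/a>1$. From (11) and $\mu\ge-u(\sigma)$, we get $\mathbb E\log(1+\phi/6)\ge-ra^2x/4$. Also $\log(1+\phi/6)\ge-1/2$ always. Therefore
$$\mathbb E\log(1+\phi/6)\ge-\tfrac12\min\{1,sx\},$$
and this holds trivially when $d(\sigma,\omega)<4a$.

Mutation gains at least $\min\{1,sx\}$ in both regimes.

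- If $ra^2\le1$, then (5) with $\Lambda=\log(1/\varepsilon')$ gives $G\ge se^x\ge sx$. Hence $\log(1+2G)\ge\min\{1,sx\}$.
- If $ra^2>1$, then $s=1$. Lemma B.1 gives $\mathbb E\log(1+2G)\ge\log\varepsilon'+\beta\,\mathbb E\Gamma\ge1$.

In either case, the expected bracket is at least $\frac12\min\{1,sx\}\ge s/2$.

**Conclusion.** If $u(\omega)>\gamma=5a$, then every $\sigma$ has either $u(\sigma)>a$ or $d(\sigma,\omega)\ge4a$. So (10) implies
$$\mathbb E\log\frac{Z_{t+1}}{Z_t}\ge-2\varepsilon's+\frac s{144}\,\mathbb E\,w_t\{\omega:d_{M_t}(\omega,\rho)>\gamma\}.$$
Summed over $t\le m$, the left side is at most $\beta n$. Since $M_t$ is independent of $w_t$, the expected $\mathcal D$-mass that the output mispredicts is at most
$$144\Big(\frac{\beta n}{sm}+2\varepsilon'\Big).$$
For $m\ge\beta n/(s\varepsilon')$, this is at most $432\varepsilon'=\varepsilon/4$. Markov's inequality gives success probability at least $3/4$. Substituting the two values of $\beta$ gives the stated sample sizes. ∎
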